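\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Optimal Competitive Ratio of Dynamic Scheduling for Over-the-Air Federated Edge Learning with Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated edge learning, devices with finite energy budgets are scheduled before their energy use is known. Sun, Zhou, Niu and G\"und\"uz compared an online scheduler with the offline optimum on arbitrary energy sequences, but their guarantee permits an overuse that is linear in the horizon. We determine the best possible guarantees for this problem. Suppose that the energy of a round is at most $\kappa$ times the computation energy and is estimated to within $\delta$ times the computation energy, and let $\xi=1+2\delta$. We give a deterministic scheduler that violates no budget, provided that budgets are large relative to one round and can sustain a small reserve of devices. For large fleets with equal budgets, its competitive ratio is $(3125/729+o(1))\,\xi^2\ln^2(\kappa/\xi)$ as $\kappa/\xi\to\infty$. No scheduler, even a randomized one, has a smaller leading constant. A second scheduler needs no reserve and attains $1+\epsilon$ times the offline loss with a logarithmic multiple of the budgets. The leading constant of this multiple is also optimal over a wide range of small $\epsilon$.
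\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, over-the-air computation, energy constraints, online scheduling, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}

Federated edge learning (FEEL) trains a shared model on data held by wireless devices. With over-the-air aggregation, the scheduled devices transmit their gradients together and the channel adds them up. Each additional participant reduces the effect of sampling noise and receiver noise, but also spends energy that it may need later. Moreover, the transmit energy depends on a gradient that has not been computed when the decision is made.

Long-term energy constraints in FEEL are usually handled by Lyapunov optimization \cite{neely}. It is applied to client selection in \cite{xu}, to streaming data in \cite{hu}, and to transceiver design with imperfect channel knowledge in \cite{ma}. The work closest to ours is that of Sun, Zhou, Niu and G\"und\"uz \cite{sun}, who derive a scheduling objective from a convergence bound and run the drift-plus-penalty rule on estimated energies. Their main result \cite[Theorem 2]{sun} bounds the gap to the offline optimum and the energy overuse, without any stationarity assumption. As we show in Section \ref{form}, however, its energy bound holds for every schedule.

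Budget constraints have also been studied in general online optimization. Under adversarial inputs, vanishing regret and vanishing violation cannot in general be achieved together \cite{mannor}. Sublinear regret is obtained for stochastic inputs in \cite{balseiro}, and against benchmarks that stay near a given spending plan in \cite{braverman}. Exponential prices give guarantees that are logarithmic in the problem size for load balancing and packing \cite{aspnes,buchbinder,chen}. With an exponential Lyapunov function, $O(\sqrt T)$ regret against a fixed action is obtained in \cite{sarkar} at about $O(\log T)$ times the budget, where $T$ is the horizon. For fractional multiple knapsacks, a competitive ratio logarithmic in the range of the marginal values is obtained in \cite{bosun}. Inverse-power objectives are treated in \cite{huang}, where the resources arrive online and their users are fixed, which is the reverse of our setting.

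These results do not settle the problem of \cite{sun}. With $N$ devices, its marginal values vary by a factor of order $N^3$, and they vary further with the learning rate and the transmit power. Also, approximating the \emph{reduction} in loss says little about the loss itself, which can be $N^2$ times smaller. To our knowledge, the optimal competitive ratio of this problem was not known, even in order.

We work with the objective and the offline benchmark of \cite{sun}. Let $\kappa$ be the dynamic range of the energies, $\delta$ the relative estimation error, $\xi=1+2\delta$, and $K=\min\{N,\kappa/\xi\}$. For equal budgets that are large relative to one round, our contributions are the following.

1) We design a scheduler with \emph{no energy violation}. Under a reserve condition, its competitive ratio is $(3125/729+o(1))\,\xi^2\ln^2K$. It does not grow with the horizon, nor with $N$ beyond $\kappa/\xi$.

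2) We prove that the constant $3125/729=5^5/3^6$ is optimal for large fleets, even for randomized schedulers that meet the budgets only in expectation.

3) Without a reserve, we attain $1+\epsilon$ times the offline loss with $(1+o(1))\,\xi\ln(K^3/\epsilon)$ times the budgets, and give a matching lower bound. This strengthens \cite[Theorem 2]{sun} for every value of its weight parameter.

4) We show that the algorithm of \cite{sun} needs $\Omega(\epsilon^{-1/2})$ times the budgets for the same loss, however its weight parameter is tuned.

Several ingredients are borrowed. Exponential prices and their comparison with the offline solution come from \cite{aspnes,buchbinder}; see \cite{sarkar} for a drift-plus-penalty form. H\"older's inequality is used as in $L_p$ load balancing \cite{awerbuch}. Our first selection rule has the form of the proportional share rule \cite{singer}, and our second is the sorting rule of \cite{sun}. The lower bounds build on nested sets \cite{azar} and random stopping times \cite{zhou}. The new ingredients are a spending allowance tied to a root of the accumulated loss, an exchange argument that replaces $N$ by $K$, and a hard instance in which devices become cheap repeatedly.

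Section \ref{sys} states the problem, and Section \ref{queues} introduces the virtual queues. The algorithms and their guarantees are in Section \ref{algo}, and the lower bounds in Section \ref{limits}. Section \ref{con} concludes the paper. All proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sys}

\subsection{System Overview}

A server coordinates $N$ devices for $T$ rounds. In round $t$ it schedules a nonempty set $\cB_t$ and incurs the loss $U_t(|\cB_t|)$, where
\begin{equation}
U_t(k)=\frac{a_t}{k}+\frac{b_t}{k^2},\qquad a_t,b_t\ge0,\quad a_t+b_t>0 .
\end{equation}
This is the objective of problem $\mathcal P4$ in \cite{sun}. The first term accounts for the gradient variance and the second for the receiver noise. As in \cite[Theorem 2]{sun}, the learning rates and power scalars are preset, so $a_t$ and $b_t$ are known. They may vary arbitrarily with $t$.

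We set $p=2$ in general. If all $b_t$ vanish, one may take $p=1$. In either case
\begin{equation}\label{scale}
U_t(y)\le U_t(x)\le (y/x)^p\,U_t(y),\qquad 0<x\le y .
\end{equation}

\subsection{Energy Consumption and Its Estimation}

If scheduled in round $t$, device $n$ spends energy $E_{n,t}$. This consists of a fixed computation energy $e_n>0$ and a variable transmit energy. When it decides, the server sees only the estimates $\tilde E_{n,t}$ for the current round, and nothing about future energies.

\begin{assumption}\label{ass}
There are known constants $\kappa\ge1$ and $\delta\ge0$ such that $e_n\le E_{n,t}\le\kappa e_n$ and $|\tilde E_{n,t}-E_{n,t}|\le\delta e_n$ for all $n,t$.
\end{assumption}

No probabilistic model is imposed. Let $\bar E_n>0$ be the budget of device $n$, and define
\begin{equation}
m_n=\frac{\bar E_n}{e_n},\quad
\xi=\min\{1+2\delta,\kappa\},\quad
\chi=\frac{\kappa}{\xi},\quad
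K=\min\{N,\chi\},\quad
\nu=\frac{\kappa}{\min_n m_n}.
\end{equation}
One round uses at most a fraction $\nu$ of any budget, so $\nu=O(1/T)$ when budgets are proportional to $T$. By \emph{equal budgets} we mean that all $m_n$ are equal.

\subsection{Problem Formulation}\label{form}

The offline problem, which we assume to be feasible, is
\begin{equation}
\mathcal P1:\quad \min_{\cB_t\neq\emptyset}\ \sum_{t=1}^T U_t(|\cB_t|)
\qquad\text{s.t.}\quad \sum_{t:\,n\in\cB_t}E_{n,t}\le\bar E_n,\ \ \forall n .
\end{equation}
Let $\{\cB_t^*\}$ be an optimal solution and $\OPT$ its value. Following \cite{sun}, this benchmark is evaluated on the realized energies, so the effect of scheduling on later gradient norms is not modeled. We write $\ALG$ for the cumulative loss of an online policy.

A possibly randomized policy \emph{achieves} $(r,\alpha)$ if, on every fixed feasible input satisfying Assumption \ref{ass}, $\E[\ALG]\le r\,\OPT$ and every device $n$ spends at most $\alpha\bar E_n$ in expectation. For $\alpha=1$, we call $r$ the \emph{competitive ratio}. Our algorithms are deterministic, and their bounds hold on every sample path.

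For comparison, let $\theta_n=\max_t|E_{n,t}-\bar E_n/T|$, $\delta_0=\max_{n,t}|\tilde E_{n,t}-E_{n,t}|$, and $\Psi=\frac{T^2}{2}\sum_n\theta_n^2+T(T-1)\delta_0\sum_n\theta_n$. For a weight $V>0$, the guarantee of \cite[Theorem 2]{sun} is
\begin{equation}\label{old}
\ALG\le\OPT+\frac{\Psi}{V},\qquad
\sum_{t:\,n\in\cB_t}E_{n,t}\le\bar E_n+\sqrt{2V\,\OPT+2\Psi}.
\end{equation}
Since $\sqrt{2\Psi}\ge T\theta_n$ and $\sum_{t=1}^TE_{n,t}\le\bar E_n+T\theta_n$, the second inequality holds even if device $n$ is always scheduled.

\section{Problem Transformation and Virtual Queues}\label{queues}

\subsection{Problem Transformation}

We replace the unknown energies by the optimistic costs
\begin{equation}
\hat c_{n,t}=\min\big\{\chi,\ \max\{1,\ \tilde E_{n,t}/e_n-\delta\}\big\}.
\end{equation}
They satisfy
\begin{equation}\label{chat}
1\le\hat c_{n,t}\le\chi,\qquad \hat c_{n,t}\le E_{n,t}/e_n\le\xi\hat c_{n,t}.
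\end{equation}
The last inequality is immediate if $\hat c_{n,t}=\chi$. Otherwise $\xi=1+2\delta$ and $E_{n,t}/e_n\le\hat c_{n,t}+2\delta\le\xi\hat c_{n,t}$.

Let $\{\cB_t^\circ\}$ solve $\mathcal P1$ with every $E_{n,t}$ replaced by $e_n$, and let $W$ be its loss. Then $W\le\OPT$, and $W$ can be computed before training.

\subsection{Multiplicative Virtual Queues}

To accommodate unequal budgets, define
\begin{equation}
\rho_n=\sum_{j=1}^N\min\{1,m_j/m_n\},\qquad Z=\sum_{n=1}^N\frac1{\rho_n}.
\end{equation}
We have $\rho_n\le N$, and $\rho_n\ge i$ if $m_n$ is the $i$-th largest. Hence $1\le Z\le1+\ln N$, with $Z=1$ for equal budgets. Only $\ln Z$ will enter our bounds.

Given $\gamma>0$ and $\Phi_1>0$, the queues start at $q_{n,1}=\Phi_1/(Z\rho_n)$. The \emph{charge} of device $n$ in round $t$ is
\begin{equation}
C_{n,t}=\gamma\,q_{n,t}\,\hat c_{n,t}/m_n .
\end{equation}
Let $C_t^{[k]}$ be the $k$-th smallest charge, and let $C_t(\cB)=\sum_{n\in\cB}C_{n,t}$. Both algorithms choose a number $k_t$, select a set $\cS_t$ of $k_t$ devices with the smallest charges, and update
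\begin{equation}\label{update}
q_{n,t+1}=q_{n,t}+C_{n,t}\,\mathbf 1\{n\in\cS_t\}.
\end{equation}
Write $\Phi_t=\sum_nq_{n,t}$. The next lemma turns a bound on this sum into an energy bound for each device.

\begin{lemma}\label{lemq}
For any choice of the numbers $k_t$, the following hold.

(a) $\sum_tC_t(\cB_t^*)\le\gamma\Phi_{T+1}$ and $\sum_tC_t(\cB_t^\circ)\le\chi\gamma\Phi_{T+1}$.

(b) Suppose that $\Phi_{T+1}\le M$. Suppose also that there are $d_t\ge0$ with $\sum_td_t\le M$ such that $C_{n,t}\le3d_t/(k_t-1)$ whenever $n\in\cS_t$ and $k_t\ge2$. Then, for every $n$,
\begin{equation}
\sum_{t:\,n\in\cS_t}E_{n,t}\le\bar E_n\,\frac{\xi(1+\gamma\nu)}{\gamma}\,\ln\frac{8(1+\gamma\nu)ZKM}{\Phi_1}.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix \ref{appq}.
\end{proof}

\section{Energy-Aware Dynamic Device Scheduling Algorithms}\label{algo}

\subsection{Scheduling Without Energy Violation}

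Hard budgets cannot be met online without some slack. For example, take two rounds and two devices with $e_n=\bar E_n=1$. Both devices cost $1$ in the first round, and a random one of them costs $2$ in the second. Then $\mathcal P1$ is feasible, but no online policy is always feasible.

A \emph{reserve of order $s$} is a fixed sequence of sets $\mathcal R_1,\dots,\mathcal R_T$ of $s$ devices each, in which device $n$ appears at most $m_n/(s\kappa)$ times. It uses at most a fraction $1/s$ of each budget. Filling the rounds cyclically, one device after another, produces such a reserve whenever
\begin{equation}\label{reserve}
\sum_{n=1}^N\min\big\{T,\lfloor m_n/(s\kappa)\rfloor\big\}\ge sT .
\end{equation}
For equal budgets proportional to $T$, this holds once $N$ and $T$ are large enough.

With a reserve, selecting $k\ge0$ devices gives a loss of at most $\bar U_t(k)=U_t(\max\{k,s\})$. Algorithm \ref{alg1} records the sum $A_t$ of these bounds. It lets the queues grow no faster than $A_t^{1/(p+1)}$, and shares each round's allowance $D_t(k)$ equally among the selected devices.

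\begin{algorithm}[!t]
\caption{Scheduling Without Energy Violation}\label{alg1}
\begin{algorithmic}[1]
\State Given $\gamma\ge1$ and a reserve of order $s$, set $\Phi_1=1$, $A_0=\gamma^pW/s^2$ and $f(x)=(x/A_0)^{1/(p+1)}$.
\For{$t=1,\dots,T$}
\State Sort the charges, and let $D_t(k)=f(A_{t-1}+\bar U_t(k))-f(A_{t-1})$.
\State Let $k_t$ be the largest $k\in\{1,\dots,N\}$ with $kC_t^{[k]}\le D_t(k)$, or $0$ if there is none.
\State Schedule $\cB_t=\cS_t\cup\mathcal R_t$, apply \eqref{update}, and set $A_t=A_{t-1}+\bar U_t(k_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Scheduling With Nearly Optimal Loss}

If the budgets may be exceeded, as in \cite{sun}, no reserve is needed. Algorithm \ref{alg2} minimizes the loss plus the increase of $\Phi_t$.

\begin{algorithm}[!t]
\caption{Scheduling With Nearly Optimal Loss}\label{alg2}
\begin{algorithmic}[1]
\State Given $\epsilon\in(0,1]$ and $\gamma\in(0,1)$, set $\Phi_1=\epsilon W$.
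\For{$t=1,\dots,T$}
\State Sort the charges, and let $k_t$ minimize $U_t(k)+\sum_{i=1}^kC_t^{[i]}$ over $k\in\{1,\dots,N\}$.
\State Schedule $\cB_t=\cS_t$ and apply \eqref{update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm1}
Let $s\ge6$ be an integer, $\gamma\ge1$ and $\gamma\nu\le1/s$. Given a reserve of order $s$, Algorithm \ref{alg1} satisfies
\begin{align}
\ALG&\le\left[\Big(1-\frac1s\Big)^{-15}\frac{(2p+1)^{p+1}}{(p+1)^{p+2}}\,\gamma^p+s^2(s+1)^2\right]\OPT,\label{loss1}\\
\sum_{t:\,n\in\cB_t}E_{n,t}&\le\left[\frac1s+\Big(1+\frac1s\Big)\frac{\xi}{\gamma}\ln\Big(28s^3ZK^{\frac{2p+1}{p+1}}\Big)\right]\bar E_n,\quad\forall n.\label{en1}
\end{align}
In particular, no budget is violated when
\begin{equation}\label{gam}
\gamma=\frac{s+1}{s-1}\,\xi\,\ln\Big(28s^3ZK^{\frac{2p+1}{p+1}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
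Given in Appendix \ref{app1}.
\end{proof}

With \eqref{gam} and $s=6$, the competitive ratio is $O(\xi^p\ln^p(2ZK))$. If $s,K\to\infty$ with $s^4+\ln Z=o(\ln K)$, it is at most $(\Gamma_p+o(1))(\xi\ln K)^p$, where
\begin{equation}
\Gamma_p=\frac{(2p+1)^{2p+1}}{(p+1)^{2p+2}},\qquad \Gamma_2=\frac{3125}{729},\qquad\Gamma_1=\frac{27}{16}.
\end{equation}
More generally, let $\alpha\ge1$ with $s^4\alpha=o(\xi\ln K)$. Dividing \eqref{gam} by $\alpha$ then achieves $(r,\alpha)$ with $r\alpha^p=(\Gamma_p+o(1))(\xi\ln K)^p$.

\begin{theorem}\label{thm2}
Algorithm \ref{alg2} satisfies $\ALG\le\OPT+\epsilon W\le(1+\epsilon)\OPT$, and
\begin{equation}\label{en2}
\sum_{t:\,n\in\cB_t}E_{n,t}\le\bar E_n\,\frac{\xi(1+\nu)}{\gamma}\,\ln\frac{40(1+\nu)ZK^{p+1}}{(1-\gamma)^4\,\epsilon},\quad\forall n.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app2}.
\end{proof}

Define
\begin{equation}
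\ell=\ln(K^{p+1}/\epsilon).
\end{equation}
If $\ell\to\infty$, $\nu\to0$ and $\ln Z=o(\ell)$, then $\gamma=1-1/\ell$ makes the factor in \eqref{en2} equal to $(1+o(1))\xi\ell$.

For any $\epsilon\le\Psi/(VW)$, Algorithm \ref{alg2} satisfies both inequalities of \eqref{old}, and \eqref{en2} in addition. To see the difference, fix the system, with budgets and $W$ of order $T$ and $\Psi$ of order $T^2$, and ask for a loss gap of $O(1)$. The energy bound in \eqref{old} is then of order $T^{3/2}$, whereas \eqref{en2} is $O(\bar E_n\ln T)$. For a gap of $\epsilon W$, \eqref{en2} is a fixed multiple of $\bar E_n$, however small a fraction of the rounds the budget can pay for.

\subsection{Implementation Issues}

\noindent\emph{1) Complexity.} Each round takes $O(N\log N)$ operations, and the devices need not report their true energy use. Since $U_t$ is convex, $W$ is the value of a minimum-cost flow from devices to rounds.

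\noindent\emph{2) Power scalars chosen online.} Both algorithms use future losses only through $W$. If $U_t$ is revealed at the start of round $t$, any known $W'\in(0,W]$ can replace $W$. The proofs give the same loss bounds, with at most an extra factor $W/W'$ inside the logarithms of \eqref{en1} and \eqref{en2}.

\noindent\emph{3) Scope.} Unlike the algorithm of \cite{sun}, ours use the bounds $\kappa$ and $\delta$. The guarantees concern the worst case for a large dynamic range. We have not optimized the lower-order terms or run experiments.

\section{Limits of Online Scheduling}\label{limits}

The following bounds hold even for policies that observe all true energies after each round. In both parts the devices have $e_n=1$ and a common integer budget $m$, and $U_t(k)=w_t/k^p$ with known weights $w_t$. Thus $Z=1$, and $\nu\to0$ as $m\to\infty$.

\begin{theorem}\label{thm3}
(a) For every $\theta>0$ there is $\chi_0$ with the following property. If $\chi\ge\chi_0$, then for all sufficiently large $N$ and $m$ there is a system on which achieving $(r,\alpha)$, with $\alpha\ge1$, requires
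\begin{equation}
r\alpha^p\ge(\Gamma_p-\theta)(\xi\ln\chi)^p .
\end{equation}
The ratio $T/m$ of this system does not depend on $N$ or $m$.

(b) Let $s\ge16$ be an integer, $1/\chi\le\epsilon\le s^{-4}$ and $K\ge16s^4\ell$. For every $m\ge s^3$ there is a system on which achieving $(1+\epsilon,\alpha)$ requires
\begin{equation}
\alpha\ge\xi\left[(1-15/s)\,\ell-4\ln(16s^4\ell)-1\right].
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app3}.
\end{proof}

By \eqref{reserve}, the systems in part (a) have a reserve of any prescribed order once $N$ and $m$ are large. Since $K\le\chi$, Theorems \ref{thm1} and \ref{thm3}(a) together give the optimal ratio.

\begin{corollary}
For every $\theta>0$ there are $s$ and $\chi_0$ such that the following holds for $\chi\ge\chi_0$. Over all systems with equal budgets, a reserve of order $s$ and sufficiently small $\nu$, the best worst-case competitive ratio lies between $(\Gamma_p-\theta)(\xi\ln\chi)^p$ and $(\Gamma_p+\theta)(\xi\ln\chi)^p$.
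\end{corollary}

Likewise, letting $s$ grow slowly in part (b) shows that the factor $(1+o(1))\xi\ell$ of Theorem \ref{thm2} is optimal whenever $\epsilon\to0$, $\epsilon\ge1/\chi$ and $K/\ell\to\infty$.

Finally, Theorem \ref{thm2} cannot be obtained by a sharper analysis of the algorithm of \cite{sun}. That algorithm minimizes $VU_t(|\cB|)+\sum_{n\in\cB}q_n\tilde E_{n,t}$ over nonempty sets $\cB$. Its queues start at zero and evolve as $q_n\leftarrow\max\{q_n+E_{n,t}\mathbf 1\{n\in\cB_t\}-\bar E_n/T,0\}$.

\begin{proposition}\label{prop}
Let $\kappa\ge16$ be an integer and $\epsilon=1/(4\kappa)$. There is a two-device system with $\delta=0$ on which, for every $V>0$, the algorithm of \cite{sun} achieves $(1+\epsilon,\alpha)$ only if $\alpha\ge(32\epsilon)^{-1/2}$. On the same system, Algorithm \ref{alg2} achieves $(1+\epsilon,O(\ln(1/\epsilon)))$.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app4}.
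\end{proof}

\section{Conclusions}\label{con}

We have characterized online device scheduling for over-the-air FEEL under arbitrary, imperfectly estimated energies. With hard budgets and a reserve, the optimal competitive ratio for large fleets is asymptotic to $\frac{3125}{729}\xi^2\ln^2(\kappa/\xi)$. A loss within $1+\epsilon$ of the offline optimum costs an energy factor asymptotic to $\xi\ln(K^3/\epsilon)$.

Some questions remain open. For a fixed ratio $r>1$ and large fleets, our bounds give the order $\xi\ln\chi$ of the energy factor but not its constant. The sharp ratio under hard budgets is also unknown for small fleets. Optimizing the power scalars, and modeling the effect of scheduling on later gradients, are further directions.

\appendices

\section{Proof of Lemma \ref{lemq}}\label{appq}

(a) The queues are nondecreasing, so $C_{n,t}\le\gamma q_{n,T+1}\hat c_{n,t}/m_n$. By \eqref{chat}, the sum of $\hat c_{n,t}$ over the rounds with $n\in\cB_t^*$ is at most $m_n$. Over the rounds with $n\in\cB_t^\circ$ it is at most $\chi m_n$. Summing over $n$ gives both claims.

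(b) Fix $n$, and call device $j$ a \emph{peer} if $q_{j,T+1}/m_j\le2M/(m_n\rho_n)$. Give $j$ the weight $\min\{1,m_j/m_n\}$. These weights sum to $\rho_n$, and
\[
\sum_j\min\{1,m_j/m_n\}\,\frac{q_{j,T+1}}{m_j}\le\frac{M}{m_n}.
\]
By Markov's inequality, the peers have total weight at least $\rho_n/2$. Each weight is at most one, so there are at least $\max\{1,\rho_n/2\}$ peers.

Suppose that $q_{n,t}>2\chi M/\rho_n$ and $n\in\cS_t$. Every peer $j$ has
\[
C_{j,t}\le\frac{2\gamma\chi M}{m_n\rho_n}<\frac{\gamma q_{n,t}}{m_n}\le C_{n,t}.
\]
Thus $n$ is not a peer, and all peers belong to $\cS_t$. It follows that $k_t-1\ge\max\{1,\rho_n/2\}$, and so $C_{n,t}\le6d_t/\rho_n$.

The queue of device $n$ starts below $2\chi M/\rho_n$ and grows by a factor of at most $1+\gamma\nu$ in a round. After it first exceeds this level, its increments sum to at most $6M/\rho_n$. Hence $q_{n,T+1}\le8(1+\gamma\nu)\chi M/\rho_n$. Also $q_{n,T+1}\le M\le NM/\rho_n$. Together these give
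\[
q_{n,T+1}/q_{n,1}\le8(1+\gamma\nu)ZKM/\Phi_1 .
\]
Finally, $z\le(1+\gamma\nu)\ln(1+z)$ for $0\le z\le\gamma\nu$. Applying this to $z=\gamma\hat c_{n,t}/m_n$ yields
\[
\sum_{t:\,n\in\cS_t}\gamma\hat c_{n,t}/m_n\le(1+\gamma\nu)\ln(q_{n,T+1}/q_{n,1}).
\]
The claim follows from $E_{n,t}\le\xi e_n\hat c_{n,t}$.

\section{Proof of Theorem \ref{thm1}}\label{app1}

Let $r$ be the bracket in \eqref{loss1}, $\zeta=1-1/s$ and $u_t=\bar U_t(k_t)$. Then $\ALG\le A_T$. The selection rule gives $\Phi_{t+1}-\Phi_t\le D_t(k_t)=f(A_t)-f(A_{t-1})$. Since $\Phi_1=f(A_0)$,
\begin{equation}\label{phif}
\Phi_{t+1}\le f(A_t).
\end{equation}
The function $\bar U_t$ also satisfies \eqref{scale}, and $\bar U_t(k+1)\ge\zeta^2\bar U_t(k)$ for all $k\ge0$. We will also use $f(x)=(p+1)xf'(x)$.

\emph{Claim.} Let $\cB_t'$ be sets of sizes $k_t'\ge0$ with $\sum_tC_t(\cB_t')\le\gamma\Phi_{T+1}$. If $L\ge\max\{W,\sum_t\bar U_t(k_t')\}$, then $A_T\le rL$.

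To prove the claim, call round $t$ \emph{far} if $k_t'\ge s(k_t+1)$. In any other round, $\max\{k_t',s\}\le(s+1)\max\{k_t,s\}$, so $u_t\le(s+1)^2\bar U_t(k_t')$. Therefore
\[
B:=A_0+\sum_{t\text{ not far}}u_t\le\big(\gamma^p/s^2+(s+1)^2\big)L .
\]
If $A_T\le s^2B$, the claim follows, because the coefficient of $\gamma^p$ in $r$ exceeds one. So assume that $B<A_T/s^2$.

Consider a far round, and put $x=k_t'/(k_t+1)\ge s$. At least $\zeta k_t'$ members of $\cB_t'$ lie outside $\cS_t$. By the maximality of $k_t$, each has a charge above $D_t(k_t+1)/(k_t+1)$. By concavity, $D_t(k_t+1)\ge f'(A_t)\bar U_t(k_t+1)$. Thus
\begin{equation}\label{far}
C_t(\cB_t')\ge\zeta xf'(A_t)\bar U_t(k_t+1),\qquad
\bar U_t(k_t')\ge x^{-p}\bar U_t(k_t+1).
\end{equation}
The first inequality and \eqref{phif} give
\[
\zeta^3sf'(A_t)u_t\le C_t(\cB_t')\le\gamma\nu\Phi_t\le3A_tf'(A_t)/s .
\]
Since $\zeta^3s\ge3$, we get $u_t\le A_t/s$. Hence $f'(A_t)\ge\zeta f'(y)$ for all $y\in[A_{t-1},A_t]$. Eliminating $x$ from \eqref{far} now yields
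\[
\bar U_t(k_t')^{\frac1{p+1}}C_t(\cB_t')^{\frac p{p+1}}
\ge\zeta^3f'(A_t)^{\frac p{p+1}}u_t
\ge\zeta^4\int_{A_{t-1}}^{A_t}f'(y)^{\frac p{p+1}}\,dy .
\]
The intervals of the far rounds lie in $[0,A_T]$, do not overlap, and have total length $A_T-B$. The integrand is decreasing and proportional to $y^{\theta-1}$, where $\theta=(2p+1)/(p+1)^2>1/2$. Summing over the far rounds, and using H\"older's inequality and \eqref{phif}, we obtain
\begin{align*}
L^{\frac1{p+1}}\big(\gamma f(A_T)\big)^{\frac p{p+1}}
&\ge\zeta^4\int_B^{A_T}f'(y)^{\frac p{p+1}}\,dy\\
&=\zeta^4f'(A_T)^{\frac p{p+1}}A_T\,\frac{1-(B/A_T)^\theta}{\theta}
\ \ge\ \frac{\zeta^5}{\theta}f'(A_T)^{\frac p{p+1}}A_T .
\end{align*}
Raising this to the power $p+1\le3$ gives $A_T\le\zeta^{-15}\theta^{p+1}(p+1)^p\gamma^pL\le rL$. The claim is proved.

By Lemma \ref{lemq}(a), the claim applies to $\cB_t'=\cB_t^*$ with $L=\OPT$. This proves \eqref{loss1}.

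Next, let $\cB_t'$ consist of the $\lfloor|\cB_t^\circ|/\chi\rfloor$ members of $\cB_t^\circ$ with the smallest charges. By Lemma \ref{lemq}(a), their total charge is at most $\gamma\Phi_{T+1}$. Since $\max\{s,\lfloor y\rfloor\}\ge y/2$, the claim applies with $L=(2\chi)^pW$. It also applies to the empty sets with $L=N^pW$. Hence $A_T\le r(2K)^pW$.

For $s\ge6$ and $\gamma\ge1$, we have $r\le(24+s^2(s+1)^2)\gamma^p\le2s^4\gamma^p$. So $A_T/A_0\le8s^6K^p$ and $f(A_T)\le3s^3K^{p/(p+1)}$. Each selected device has a charge of at most $D_t(k_t)/k_t$. Thus Lemma \ref{lemq}(b) applies with $d_t=D_t(k_t)$ and $M=f(A_T)$. Using $8(1+1/s)\cdot3\le28$ and adding $\bar E_n/s$ for the reserve gives \eqref{en1}.

\section{Proof of Theorem \ref{thm2}}\label{app2}

The set $\cS_t$ minimizes $U_t(|\cB|)+C_t(\cB)$ over nonempty $\cB$. Therefore, for any nonempty sets $\cB_t'$,
\begin{equation}\label{basic}
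\ALG+\Phi_{T+1}\le\epsilon W+\sum_tU_t(|\cB_t'|)+\sum_tC_t(\cB_t').
\end{equation}
Taking $\cB_t'=\cB_t^*$ and using Lemma \ref{lemq}(a) proves the loss bound.

Let $\theta=1-\gamma$ and $y_t=\theta|\cB_t^\circ|/\chi$. If $y_t\ge1$, let $\cB_t'$ consist of the $\lfloor y_t\rfloor$ members of $\cB_t^\circ$ with the smallest charges. Otherwise let $\cB_t'=\cB_t^*$. In both cases $|\cB_t'|\ge y_t/2$, so the total loss is at most $4\chi^pW/\theta^2$. By Lemma \ref{lemq}(a), the total charge is at most $(1+\theta)\gamma\Phi_{T+1}=(1-\theta^2)\Phi_{T+1}$.

The sets $\cB_t^*$ obey the same charge bound, and their loss is at most $\sum_tU_t(1)\le N^pW$. Using the better of these two choices in \eqref{basic} gives
\[
\ALG+\theta^2\Phi_{T+1}\le5K^pW/\theta^2 .
\]
So both $\ALG$ and $\Phi_{T+1}$ are at most $M=5K^pW/\theta^4$.

If $k_t\ge2$, removing a device $n$ from $\cS_t$ cannot improve the objective. By \eqref{scale},
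\[
C_{n,t}\le U_t(k_t-1)-U_t(k_t)\le\frac{2k_t-1}{(k_t-1)^2}U_t(k_t)\le\frac{3U_t(k_t)}{k_t-1}.
\]
Lemma \ref{lemq}(b) with $d_t=U_t(k_t)$ now gives \eqref{en2}.

\section{Proof of Theorem \ref{thm3}}\label{app3}

\subsection{A Common Family of Inputs}

In both parts $\chi>1$, so $\xi=1+2\delta<\kappa$. Fix integers $s\ge16$ and $m\ge s^3$. The rounds are divided into consecutive \emph{batches} of $sm$ rounds. The batches are grouped into consecutive \emph{stages}, the last of which is stage $J$. In batch $g$ the loss function is $w_g/k^p$.

At most $N/2$ \emph{test devices} are assigned to as many \emph{positions} by a uniformly random bijection, hidden from the policy. The positions carry a probability distribution $\mu$. Batch $g$ has a set $\cA_g$ of $n_g$ positions, with mass $\mu_g=\mu(\cA_g)$. We require that the set of each earlier batch either contains $\cA_g$ or is disjoint from it, and that
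\begin{equation}\label{flat}
\mu_g/n_g\le\chi/(sN).
\end{equation}

Batch $g$ also has $s$ teams of $H_g$ \emph{helpers}, each team being on duty for $m$ of its rounds. All teams are disjoint from each other and from the test devices. Fix integers $1\le h_g\le H_g$. A batch is played in one of two ways.
\begin{itemize}
\item In a \emph{live} batch, $h_g$ members of the team on duty cost $1$. Each device placed in $\cA_g$ has the estimate $1+\delta$. Its true cost is $1$ with probability $1/s$ and $\xi$ otherwise, independently over devices and rounds.
\item In a \emph{dead} batch, the whole team on duty costs $1$.
\end{itemize}
All other costs equal $\kappa$, and all other estimates are exact. In the input $\mathcal I_\tau$, the stages up to $\tau$ are live and the rest are dead. Scheduling exactly the helpers of cost $1$ is always feasible; we call this the \emph{baseline}.

Fix a policy that achieves $(r,\alpha)$. Let $X_g$ be its expected number of participations in the live batch $g$, not counting helpers of cost $1$. By causality, $X_g$ is the same for all inputs $\mathcal I_\tau$ in which $g$ is live.

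\begin{lemma}\label{lemh}
(a) $\sum_g\mu_gX_g/n_g\le(1+3/s)\,\alpha m/\xi$.

(b) An offline schedule can \emph{dedicate} a device in $\cA_g$ to the live batch $g$ as follows. The device stays within its budget, and it takes part in each round of the batch with probability at least $(1-2/s)/s$, independently of the other devices.
\end{lemma}
\begin{proof}
(a) Consider $\mathcal I_J$. Given the bijection and the costs, each device spends at most $\alpha m$ in expectation. Weight each device by the mass of its position. The weighted sum of the energies then has expectation at most $\alpha m$.

Condition on what the policy knows when it decides in a round of batch $g$. No earlier set splits $\cA_g$, so the devices in $\cA_g$ are still uniformly arranged over its positions. Each has expected weight $\mu_g/n_g$. Its current cost is independent of that weight and has mean at least $(1-1/s)\xi$. Hence participations from the sets $\cA_g$ contribute at most $\alpha m/((1-1/s)\xi)$ to the sum in (a).

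The other counted participations cost $\kappa$ each, so their expected number is at most $\alpha Nm/\kappa$. By \eqref{flat}, they contribute at most $\alpha m/(s\xi)$. Adding the two contributions proves (a).

(b) Mark each round in which the device costs $1$ with probability $1-1/s$, and schedule it in the first $m$ marked rounds. The number of marks has mean $(1-1/s)m$ and variance at most $m$. By Chebyshev's inequality, it reaches $m$ with probability at most $s^2/m\le1/s$. A given round is marked independently of the earlier ones, so it is used with probability at least $(1-1/s)^2/s$.
\end{proof}

In each part we choose nondecreasing numbers $R_j>0$ and combine the inputs with the weights
\begin{equation}\label{pi}
\pi_\tau=\frac1{R_\tau}-\frac1{R_{\tau+1}}\quad(\tau<J),\qquad\pi_J=\frac1{R_J},\qquad\text{so that}\quad\sum_{\tau\ge j}\pi_\tau=\frac1{R_j}.
\end{equation}
We write $\ALG_\tau$ and $\OPT_\tau$ for the expected losses on $\mathcal I_\tau$. Then $\ALG_\tau\le r\,\OPT_\tau$.

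\subsection{Proof of Part (a)}

In each stage, every test device has a \emph{depth}, which determines how long it stays cheap. The offline schedule will use a device only at its last opportunity, which the policy cannot recognize.

\emph{1) Depths.} Let $\varphi=(2p+1)/p$ and $I=s^2$. Define distributions $P$ and $Q$ on $\{0,\dots,I\}$ by their tails
\[
P_{\ge i}=\frac1s\Big(1-\frac1s\Big)^{i-1},\qquad
Q_{\ge i}=\frac\varphi s\Big(1-\frac1{\varphi s}\Big)^{i-1},\qquad1\le i\le I .
\]
Let $\bar y=\sum_{i=1}^IQ_{\ge i}$ and $\Lambda=\sum_{i=0}^IQ_i\ln(Q_i/P_i)$. With $d(\cdot\|\cdot)$ the binary relative entropy, the chain rule gives
\[
\Lambda=d\Big(\frac\varphi s\Big\|\frac1s\Big)+d\Big(\frac1{\varphi s}\Big\|\frac1s\Big)\sum_{i=1}^{I-1}Q_{\ge i}.
\]
As $s\to\infty$, we have $s\,d(x/s\|1/s)\to x\ln x-x+1$. Consequently
\begin{equation}\label{lims}
\bar y\to\varphi^2,\qquad s\Lambda\to(\varphi-1)^2>1,\qquad
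S:=\frac{1-e^{-p\Lambda}}{1-(e^\Lambda P_0)^{-p}}\to\frac{(\varphi-1)^2}{(\varphi-1)^2-1}.
\end{equation}
Fix $s$ so large that $e^\Lambda P_0>1$. Let $J$ be the largest integer with $\Lambda J+2J^{2/3}\le\ln\chi$. In steps 2)--4), the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\chi\to\infty$ with $s$ fixed, and $N$ is large in terms of $s$, $\kappa$ and $\delta$.

\emph{2) Batches.} Extend $P$ and $Q$ to words as product measures. Since $P$ is rational, we can take between $N/3$ and $N/2$ positions and label exactly a fraction $P(y)$ of them by each word $y\in\{0,\dots,I\}^J$. Let $\mu$ spread the mass $Q(y)$ evenly over the positions labeled $y$.

Call a word $v$ of length $j-1$ \emph{typical} if
\[
|\ln(Q(v)/P(v))-\Lambda(j-1)|\le J^{2/3}.
\]
By Chebyshev's inequality, the typical words have $Q$-probability $1-O(J^{-1/3})$, uniformly in $j\le J$.

The stages are $j=j_0,\dots,J$, where $j_0=\lceil J^{3/4}\rceil$. Stage $j$ has a batch $g=(v,i)$ for every typical $v$ of length $j-1$ and every $i\in\{1,\dots,I\}$, played in order of increasing $i$. The set $\cA_g$ consists of the positions whose label begins with $v$ and has $y_j\ge i$. These sets are nested or disjoint as required, and $\mu_g=Q(v)Q_{\ge i}$. Hence
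\begin{equation}\label{typ}
\Big|\ln\frac{N\mu_g}{n_g}-\Lambda j\Big|\le J^{2/3}+O(1),\qquad
\bar\mu:=\sum_g\mu_g=(1+o(1))\frac{\bar y\ln\chi}{\Lambda}.
\end{equation}
The first relation implies \eqref{flat} for large $\chi$. For a batch $g$ in stage $j$, set
\[
R_j=e^{p\Lambda j},\qquad w_g=\frac{R_j\mu_g}{sm}\Big(\frac{n_g}{s}\Big)^p,\qquad
h_g=1,\qquad H_g=\Big\lfloor\frac{N\mu_g}{2sJI}\Big\rfloor .
\]
Since $\bar\mu\le JI$, there are at most $N/2$ helpers. The list of batches does not depend on $N$ or $m$, so neither does $T/m$. All $n_g$ and $H_g$ tend to infinity with $N$.

\emph{3) Online loss.} Let $x_g=(X_g+sm)/(mn_g)$. In a live batch, the policy schedules on average at most $x_gn_g/s$ devices per round. By Jensen's inequality, its expected loss in the batch is at least $R_j\mu_gx_g^{-p}$. For large $N$, Lemma \ref{lemh}(a) and $\alpha\ge1$ give $\sum_g\mu_gx_g\le(1+4/s)\alpha/\xi$. By \eqref{pi} and Jensen's inequality again,
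\begin{equation}\label{online}
\sum_\tau\pi_\tau\ALG_\tau\ge\sum_g\mu_gx_g^{-p}\ge\bar\mu\left(\frac{\xi\bar\mu}{(1+4/s)\alpha}\right)^p .
\end{equation}

\emph{4) Offline loss.} On $\mathcal I_\tau$, start from the baseline. To the batch $g=(v,i)$ of stage $j\le\tau$, dedicate the devices in $\cA_g$ whose labels have $y_j=i$ and $y_{j+1}=\dots=y_\tau=0$. No device is dedicated twice, because its label determines $j$, $v$ and $i$.

Since $P_i/P_{\ge i}\ge1/s$, at least $n_gP_0^{\tau-j}/s$ devices are dedicated to $g$. By Lemma \ref{lemh}(b), the number of devices scheduled in each round stochastically dominates $1+Y$, where $Y$ is binomial and $\E Y\ge(1-2/s)n_gP_0^{\tau-j}/s^2$. For large $N$, Hoeffding's inequality gives $\E[(1+Y)^{-p}]\le(1+1/s)(\E Y)^{-p}$. With $c_s=(1+1/s)(1-2/s)^{-p}$, the expected loss in the batch is therefore at most
\[
c_s\,s^p\,\mu_g\,R_j\,P_0^{-p(\tau-j)} .
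\]
The numbers $\pi_\tau R_j$, for $\tau\ge j$, form the law of $\min\{j+G,J\}$, where $\Pr(G=u)=(1-e^{-p\Lambda})e^{-p\Lambda u}$ for $u\ge0$. Thus
\[
\sum_{\tau\ge j}\pi_\tau R_jP_0^{-p(\tau-j)}\le\E\big[P_0^{-pG}\big]=S .
\]

In a dead batch, the baseline loses $R_j\mu_g(n_g/(sH_g))^p$, which is at most $\mu_ge^{O(J^{2/3})}$ by \eqref{typ}. Since $\sum_\tau\pi_\tau=e^{-p\Lambda j_0}$, the dead batches contribute $o(\bar\mu)$ to the weighted sum. Altogether,
\begin{equation}\label{offline}
\sum_\tau\pi_\tau\OPT_\tau\le\bar\mu\,\big(c_ss^pS+o(1)\big).
\end{equation}

\emph{5) Conclusion.} Combining \eqref{typ}, \eqref{online} and \eqref{offline} gives, as $\chi\to\infty$,
\[
\frac{r\alpha^p}{(\xi\ln\chi)^p}\ge\frac{1-o(1)}{c_s(1+4/s)^pS}\Big(\frac{\bar y}{s\Lambda}\Big)^p .
\]
By \eqref{lims}, the constant on the right tends, as $s\to\infty$, to
\[
\Big(\frac{\varphi}{\varphi-1}\Big)^{2p}\Big(1-\frac1{(\varphi-1)^2}\Big)
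=\Big(\frac{2p+1}{p+1}\Big)^{2p}\frac{2p+1}{(p+1)^2}=\Gamma_p .
\]
Choosing first $s$ and then $\chi_0$ sufficiently large proves part (a).

\subsection{Proof of Part (b)}

\emph{1) Batches.} Let $J=\lceil s\ell\rceil+1\le2s\ell$ and $D=16s^4\ell\ge8Js^3$. Each stage $j=1,\dots,J$ is a single batch. Set
\[
n_1=\Big\lfloor\frac N{2Js^2}\Big\rfloor,\qquad n_J=\Big\lceil\frac{sN}{K}\Big\rceil,\qquad
\omega=\max\Big\{1,\frac1{\epsilon D}\Big\}.
\]
The hypotheses give $n_1\ge N/(4Js^2)$, $s\le n_J\le2sN/K$, $1\le K/D\le n_1/n_J\le K$, and $\omega\le\min\{1/\epsilon,\chi/D\}$. Define
\[
n_j=\Big\lceil n_1(n_J/n_1)^{\frac{j-1}{J-1}}\Big\rceil,\qquad
w_j=\omega^{\frac{j-1}{J-1}},\qquad h_j=sn_j,\qquad H_j=h_1 .
\]
There are $Js^2n_1\le N/2$ helpers. Take $n_1$ positions, let $\cA_j$ be the first $n_j$ of them, and let $\mu$ be concentrated on the first. Then $\mu_j=1$ and \eqref{flat} holds.

Let $\lambda_j=pw_j/h_j^{p+1}$ be the absolute slope of $w_j/k^p$ at $k=h_j$, and put $\lambda_0=0$. The numbers $R_j=n_j\lambda_j=pw_j/(sh_j^p)$ are nondecreasing. For $j\ge2$, let $z_j=\ln(\lambda_j/\lambda_{j-1})$. Rounding changes $n_j$ by a factor of at most $1+1/s$, so
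\begin{equation}\label{z}
0\le z_j\le\frac{\ell}{J-1}+\frac3s\le\frac4s,\qquad
\sum_{j=2}^Jz_j=\ln\omega+(p+1)\ln\frac{n_1}{n_J}\ge\ell-4\ln D .
\end{equation}
The loss $B_\tau$ of the baseline on $\mathcal I_\tau$ satisfies $B_\tau\le s^2m\big(\sum_{j\le\tau}R_j+J\omega R_1\big)$.

\emph{2) Online loss.} By convexity, each participation beyond the baseline saves at most $\lambda_j$ in the live stage $j$, and at most $\omega\lambda_1$ in a dead stage. In dead stages such participations cost $\kappa$. Their expected total saving is thus at most $\omega\lambda_1\alpha Nm/\kappa\le\alpha mR_1/(s\xi)$. Hence
\[
\ALG_\tau\ge B_\tau-\sum_{j\le\tau}\lambda_jX_j-\frac{\alpha mR_1}{s\xi}.
\]

\emph{3) Offline loss.} Starting from the baseline, dedicate $\cA_j\setminus\cA_{j+1}$ to stage $j$ for $j<\tau$, and $\cA_\tau$ to stage $\tau$. A round of stage $j$ then has at most $(1+1/s)h_j$ participants, so each added participation saves at least $(1+1/s)^{-3}\lambda_j$. By Lemma \ref{lemh}(b) and summation by parts,
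\[
\OPT_\tau\le B_\tau-(1-5/s)\,m\sum_{j\le\tau}n_j(\lambda_j-\lambda_{j-1}).
\]

\emph{4) Conclusion.} Insert these bounds in $\ALG_\tau\le(1+\epsilon)\OPT_\tau\le\OPT_\tau+\epsilon B_\tau$. Summing with the weights \eqref{pi} and applying Lemma \ref{lemh}(a), we obtain
\[
\Big(1+\frac4s\Big)\frac\alpha\xi\ge\Big(1-\frac5s\Big)\sum_{j=2}^J(1-e^{-z_j})-\epsilon s^2J(1+\omega).
\]
By \eqref{z}, $1-e^{-z_j}\ge(1-2/s)z_j$. Also $\epsilon s^2J(1+\omega)\le s^2J(2s^{-4}+1/D)\le4\ell/s+1$. The right side is therefore at least $(1-11/s)\ell-4\ln D-1$. Dividing this quantity by $1+4/s$ lowers it by at most $4\ell/s$, which proves part (b).

\section{Proof of Proposition \ref{prop}}\label{app4}

Let $T\ge8\kappa$ be a multiple of $\kappa$. Set $U_t(k)=2/k$, $e_n=1$ and $\bar E_n=2T$. Device 1 always costs $1$, so its queue in the algorithm of \cite{sun} stays at zero. If device 2 has queue $q$ and cost $c$, it is therefore scheduled when $qc<V$ and skipped when $qc>V$.

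First let device 2 cost $\kappa$ in the first $\tau=T/\kappa$ rounds and $1$ afterwards. Both devices can be scheduled throughout, so $\OPT=T$. Each round without device 2 adds $1$ to the loss. A loss of at most $(1+\epsilon)T$ thus requires device 2 to take part in at least $3\tau/4$ of the first $\tau$ rounds. At the last of these participations,
\[
q\ge(3\tau/4-1)\kappa-2\tau\ge T/2 .
\]
Hence $V\ge\kappa T/2$.

Now let device 2 cost $c=\sqrt{\kappa/2}$ in every round. If it is never skipped, it spends $cT$. If it is skipped, then $q\ge V/c\ge cT$ at that time, and $q$ never exceeds the energy already spent. In both cases $\alpha\ge c/2=(32\epsilon)^{-1/2}$.

The claim about Algorithm \ref{alg2} follows from Theorem \ref{thm2} with $\gamma=1/2$, $K=2$, $Z=1$ and $\nu\le1/16$.

\end{document}
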